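# Burst-LAG and the Limits of Lazily Aggregated Gradients: The Best Upload Rule Saves a Factor $M^{1/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The lazily aggregated gradient (LAG) method steps along the sum of the gradients most recently uploaded by $M$ workers, and a trigger rule decides who uploads. This paper determines how much communication the best possible rule can save on smooth nonconvex problems. Let each local loss be $(L/M)$-smooth, let $\Delta$ bound the initial gap, and let the target be a squared gradient norm of $\epsilon$. We prove two results: i) there is a single instance on which every choice of upload sets and nonnegative stepsizes, even one made with full knowledge of the instance, needs $\Omega(M^{3/4}L\Delta/\epsilon)$ uploads; and, ii) a random schedule that ignores the data, termed **Burst-LAG**, needs $\tilde O(M+M^{3/4}L\Delta/\epsilon)$ uploads. Lazy aggregation can therefore beat gradient descent by a power of $M$ without heterogeneous smoothness. However, no trigger rule lets it match the factor $M^{2/3}$ of SAGA or the factor $M^{1/2}$ of PAGE.

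## 1 Introduction

We study the communication needed to find an approximate stationary point of

$$\mathcal L(\theta):=\sum_{m\in\mathcal M}\mathcal L_m(\theta),\qquad \theta\in\mathbb R^d,\quad \mathcal M:=\{1,\dots,M\},\tag{1}$$

where worker $m$ holds the smooth, possibly nonconvex loss $\mathcal L_m$. Chen, Giannakis, Sun and Yin (2018) proposed to reduce this communication with the **LAG iteration**

$$\theta^{k+1}=\theta^k-\alpha_k\sum_{m\in\mathcal M}\nabla\mathcal L_m(\hat\theta^k_m),\qquad 
\hat\theta_m^k=\begin{cases}\theta^k,&m\in\mathcal M^k,\\ \hat\theta_m^{k-1},&m\notin\mathcal M^k.\end{cases}\tag{2}$$

All workers upload at the start, so $\mathcal M^1=\mathcal M$. We call a sequence of sets $\mathcal M^k$ and stepsizes $\alpha_k\ge0$ a *schedule*. Its cost is the number of uploads, $\sum_k|\mathcal M^k|$.

Chen et al. gave two rules for choosing $\mathcal M^k$, called LAG-WK and LAG-PS. Their Proposition 2 shows that these rules cost less than gradient descent (GD) when the local smoothness constants are sufficiently heterogeneous. They left open whether savings can be proved more broadly. When every loss is $(L/M)$-smooth, their bound is within a constant factor of the $O(ML\Delta/\epsilon)$ cost of GD.

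A trigger rule affects (2) only through the schedule it produces. **Our question** is therefore how many uploads (2) needs under the best schedule.

### 1.1 Prior art

**Reuse of stale gradients.** Richtárik et al. (2022) proved an $O(1/K)$ nonconvex rate for a simplified LAG rule, without bounding how often it skips an upload. Cyclic and uniformly random schedules turn (2) into IAG (Blatt et al., 2007) and SAG (Schmidt et al., 2017). The nonconvex guarantees for SAG of Driggs et al. (2019) and Zhu et al. (2026) grow at least linearly in $M$. We know of no earlier schedule with a proven sublinear factor of $M$ when the smoothness constants are equal.

**Finite-sum complexity.** Methods that change the server update do better. SAGA needs $O(M+M^{2/3}L\Delta/\epsilon)$ gradients (Reddi et al., 2016). SPIDER and PAGE need $O(M+M^{1/2}L\Delta/\epsilon)$ (Fang et al., 2018; Li et al., 2021). Peng et al. (2026) proved that the latter rate is optimal for randomized incremental methods under individual smoothness. Theirs is the closest lower bound to ours. It counts gradient evaluations, whereas a worker-side trigger may evaluate many gradients that it never uploads.

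**Ideas we borrow.** Mitliagkas et al. (2016) and Yang et al. (2022) observed that staleness acts as momentum. Our energy function is the classical heavy-ball energy, and our repeated uploads imitate Hessian-driven damping (Alvarez et al., 2002). The lower bound starts from a chain in the style of Carmon et al. (2020). The idea of making a function bounded below without altering it along a trajectory appears in Drori and Shamir (2020).

### 1.2 Our contributions

Theorem 1 gives a schedule whose leading cost is $M^{3/4}L\Delta/\epsilon$, up to powers of $\log M$. Theorem 2 shows that no schedule improves this exponent. Its instance is fixed before the schedule is chosen, so it covers server-side, worker-side, randomized and clairvoyant rules alike.

| Method | Of the form (2)? | Factor multiplying $L\Delta/\epsilon$ |
|---|---|---|
| GD; earlier bounds for LAG-WK, LAG-PS and SAG | yes | $O(M)$ |
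| **Burst-LAG (Theorem 1)** | yes | $\tilde O(M^{3/4})$ |
| **Every schedule (Theorem 2)** | yes | $\Omega(M^{3/4})$ |
| SAGA | no | $O(M^{2/3})$ |
| SPIDER, PAGE | no | $\Theta(M^{1/2})$ |

*Table 1: Leading cost when every local loss is $(L/M)$-smooth.*

**Notation.** Norms are Euclidean, and $\operatorname{Var}u:=\mathbb E\|u-\mathbb Eu\|^2$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. The symbol $\tilde O$ hides powers of $\log(2M)$ only.

## 2 Burst-LAG: a randomized upload schedule

Let $\mathcal L_m$ be $L_m$-smooth, and put

$$L:=\sum_m L_m,\qquad \delta:=\Big(\sum_m (L_m/L)^2\Big)^{1/2}\in[M^{-1/2},1].$$

For the design and analysis of the schedule, rescale so that $L=1$ and $\inf\mathcal L=0$.

View the accumulated stepsize as time. Then (2) traces the piecewise linear path $\dot\theta=-g$, where $g=\sum_m g_m$ and $g_m$ is the gradient last uploaded by worker $m$. Conversely, any finite collection of upload times defines a schedule, whose stepsizes are the gaps between those times. For a parameter $\tau$, define

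$$e_m:=\nabla\mathcal L_m(\theta)-g_m,\qquad \mathcal E:=\sum_m\|e_m\|^2,\qquad W:=\mathcal L(\theta)+\frac\tau2\|g\|^2 .$$

If the workers upload independently at rate $1/\tau$, then $W$ has drift $-\|g\|^2+\mathcal E/2$. Heuristically $\mathcal E\lesssim\tau^2\delta^2\|g\|^2$, which permits $\tau\asymp1/\delta$. However, this drift controls the stale aggregate $g$ rather than the true gradient.

To control the true gradient we use *bursts*, in which a fraction of order $\phi$ of the workers upload repeatedly and then retire one by one. A burst dissipates energy according to a moving average of the true gradient. Detecting a rapidly oscillating gradient takes short and expensive bursts. Since their effect on $W$ is quadratic in $\phi$, we can afford to make them rare.

**Parameters.** Fix small universal constants $\nu$ and $\eta$, chosen in that order in Appendix B. Set

$$\tau=\frac\eta\delta,\quad H=\frac{\eta}{\sqrt\delta},\quad A_0=1,\quad A_{i+1}=64A_i^2,\quad h_i=\frac H{A_i},\quad \phi_i=\frac\eta{h_i}.$$

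If $H\le1$, we run GD instead. Otherwise let $J\ge1$ be the first index with $h_J\le\sqrt H$.

For $i\ge1$, let $I_i$ be the interval with center $H/4$ and radius $r_i=4^{-i-1}H$. It carries the probability density $\varpi_i(t)=(r_i-|t-H/4|)_+/r_i^2$. For $1\le i<J$, set

$$p_i=\frac{\nu^i}{A_i^2},\qquad \mu_i(t)=\begin{cases}-1,&t<0,\\ A_i^2(1-2t/h_i)_+^2,&t\ge0.\end{cases}$$

Finally, with $*$ denoting convolution, set

$$p_0=1-\sum_{1\le i<J}p_i\ \ge\frac12,\qquad \mu_0=-\frac1{p_0}\sum_{1\le i<J}p_i\,\varpi_i*\mu_i .\tag{3}$$

**A burst of level $i$**, for $0\le i<J$, lasts for time $h=h_i$ and uses

$$\phi=\phi_i,\quad q=\frac1{h_{i+1}},\quad \mu=\mu_i,\quad \rho(t)=\frac{1+\mu(t)}\tau,\quad \bar\rho(t)=\int_t^h\rho ,$$

where $t\in[0,h]$ is measured from the start of the burst.

Sort the workers by decreasing $L_m$ and cut the list into consecutive groups of size $B=\lfloor1/(2\phi)\rfloor$. The last group may be smaller. Each group independently selects at most one *participant*, each member with probability $\bar\rho(0)$. A participant draws a retirement time with density $\rho/\bar\rho(0)$. It uploads at the points of a rate-$q$ Poisson process before that time, and once more at that time.

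> **Algorithm 1: Burst-LAG** (input: an integer $K\ge1$)
>
> 1. All workers upload.
> 2. *Warm-up.* Each worker uploads at the points of an independent Poisson process of rate $1/(1+t/2)$, until $1+t/2=\tau$.
> 3. Run a number of independent *rounds* drawn uniformly from $\{0,\dots,K-1\}$. In each round:
>    - draw a level $i$ with probability $p_i$;
>    - wait for time $t_0$ without uploads, where $t_0\sim\varpi_i$ if $i\ge1$ and $t_0=0$ if $i=0$;
>    - run a burst of level $i$.
> 4. Wait for a time drawn uniformly from $I_J$, and output the current point $\theta^{\rm out}$.

Two features of the schedule deserve comment.

**R1)** The server update is exactly (2). The schedule uses no gradient or function value, so it can be drawn in advance.

**R2)** The choice of $\mu_0$ in (3) makes all first-order changes of $W$ cancel in expectation. What remains is a comparison of quadratic terms at adjacent levels.

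## 3 Communication complexity

Both bounds concern the following class of problems.

**Assumption 1.** *Each $\mathcal L_m$ is $L_m$-smooth, and $\mathcal L(\theta^1)-\inf\mathcal L\le\Delta$.*

### 3.1 Upper bound for Burst-LAG

Given a state with point $\theta$ and aggregate $g$, let $G(t):=\nabla\mathcal L(\theta-tg)$. This is the gradient along the path that results if nobody uploads. Define

$$Y_h(t):=\frac1{h^3}\int_0^{h/2}\Big\|\int_t^{t+s}G\Big\|^2ds,\qquad \hat G(t):=\int_0^tqe^{-q(t-s)}G(s)\,ds .$$

Since $G$ is $\|g\|$-Lipschitz,

$$\|G(t)\|^2\le C\big(Y_h(t)+h^2\|g\|^2\big).\tag{4}$$

In Lemmas 1 and 2 and their proofs, $c$ and $C$ do not depend on $\nu$ or $\eta$.

**Lemma 1 (descent in one burst).** *Let $\nu$ and $\eta$ be small enough. Put $\kappa=C\nu$ at level $0$ and $\kappa=8$ at the other levels. From any state, a burst changes $W$ to a value $W^+$ with*

$$\mathbb E[W^+-W]\le\int_0^h\mu\langle g,G\rangle-c\tau\phi\|g\|^2+C\tau\phi\big(\mathcal E+\eta^2\|g\|^2\big)-\frac{\mathcal D}8+C(\kappa+\eta)\tau\phi^2Y_h(0),$$

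*where $\mathcal D:=\tau\int_0^{h/2}\rho\bar\rho\,\|\hat G\|^2$.*

The dissipation $\mathcal D$ at each level pays for the last term at the next level. This gives descent in the **Lyapunov function**

$$\mathbb V:=\mathcal L(\theta)+\frac\tau2\|g\|^2+C_\star\tau\mathcal E .$$

**Lemma 2 (descent in one round).** *There are universal constants $\nu$ and $C_\star\ge2$ such that, for every small enough $\eta$, a round started from any state satisfies*

$$\mathbb E[\mathbb V^+-\mathbb V]\le-\frac{c\,\eta\,\nu^J}{|I_J|}\int_{I_J}\|G(t)\|^2dt .$$

**Theorem 1 (upper bound).** *Under Assumption 1, for a suitable $K$, Burst-LAG returns a point with $\mathbb E\|\nabla\mathcal L(\theta^{\rm out})\|^2\le\epsilon$. Its expected number of uploads is*

$$O\Big(M\log(2M)+M\sqrt\delta\;\frac{L\Delta}{\epsilon}\,\log^{C}(2M)\Big).$$

*For $L_m=L/M$, this is $\tilde O(M+M^{3/4}L\Delta/\epsilon)$.*

### 3.2 Lower bound for every schedule

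Fix an integer $U\ge M$. A *run on $(f_m)$* is a path of (2) for the losses $f_m/M$ that starts at the origin and uses at most $U$ uploads. Write

$$\bar n(t):=\min\{U,\sqrt{Ut/M}\}.$$

All functions constructed below are $C^\infty$. The first lemma says that a run with few uploads needs a long time to descend a chain.

**Lemma 3 (speed limit).** *There is a nonnegative $C$-smooth function $D^0$ such that every run on $f_m=-D^0$ satisfies, at every time $t$,*

$$\|\nabla D^0\|\ge1\qquad\text{and}\qquad D^0\le4(\bar n(t)+1).$$

The second lemma penalizes long runs. Stale gradients carry the iterate uphill, and the height gained cannot be lost later.

**Lemma 4 (irreversible climb).** *There are nonnegative $C$-smooth functions $D^1,P^1$ with $P^1(0)=0$, and $C\sqrt M$-smooth functions $R_m$ with $\sum_mR_m=0$, with the following property. Every run on $f_m=P^1-D^1+R_m$ satisfies $D^1\le36(\bar n(t)+1)$ at every time $t$. If $M\ge196$, it also satisfies*

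$$P^1\ge\min\Big\{80(U+1),\ \frac t{1568}-15(\bar n(t)+1)\Big\}.$$

Balancing the two effects yields the exponent $3/4$.

**Theorem 2 (lower bound).** *For all $M\ge1$ and $L,\Delta,\epsilon>0$, there is a finite-dimensional instance satisfying Assumption 1 with $L_m=L/M$ that has the following property. Under every schedule with at most $cM^{3/4}L\Delta/\epsilon$ uploads, every iterate of (2) has $\|\nabla\mathcal L(\theta^k)\|^2>\epsilon$.*

Every schedule also pays for the $M$ initial uploads. The two theorems therefore give the following.

**Corollary 1 (communication complexity).** *For $L_m=L/M$, the worst-case upload complexity of (2) under the best rule is $\tilde\Theta(M+M^{3/4}L\Delta/\epsilon)$. This holds both for clairvoyant rules and for randomized rules that ignore the data.*

**Example.** Give every worker $1/M$ times the hard function that Theorem 2 provides for one worker. A deterministic rule that treats workers symmetrically, such as LAG-WK or LAG-PS, then makes all workers upload together. It needs $\Omega(ML\Delta/\epsilon)$ uploads, whatever its thresholds. For small $\epsilon$, these rules are thus a factor $M^{1/4}$ from the best rule, up to logarithms.

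## 4 Conclusions

With equal smoothness constants, choosing who uploads can reduce the worst-case nonconvex cost of GD by a factor of about $M^{1/4}$, and by no more. Further savings require a different server update.

Our bounds differ by powers of $\log M$, and we have not tuned the constants of Burst-LAG for practical use. For unequal constants $L_1\ge\dots\ge L_M$, Theorem 2 applied to the first $k$ workers gives $\Omega(\max_k k^{7/4}L_k\Delta/\epsilon)$ uploads. This need not match Theorem 1, and we leave the best schedule for a general profile open.

## A Proof of Lemma 1

**Step 1: the densities.** Every burst has $h\ge1$ and $\delta\le\phi\le\eta$. At level $i$ we also have $\phi/h=A_i^2/\tau$. On $[0,h]$, the function $\mu$ has a Lipschitz derivative, it vanishes on $[h/2,h]$, and

$$0<\rho\le\frac{2\phi}h,\qquad \bar\rho(0)\ge\frac\phi6,\qquad \rho'\le q\rho,\qquad \bar\rho\le3h\rho,\qquad |\rho''|\le\frac{\kappa\phi}{h^3}.\tag{5}$$

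In particular, $|\rho'|\le\kappa\phi/h^2$.

For $i\ge1$, these facts follow from the formula for $\mu_i$, which is nonincreasing on $[0,h]$. For $i=0$, note that each $\mu_j$ with $j\ge1$ has total variation at most $3A_j^2$, and that $|\varpi_j'|\le r_j^{-2}$. Hence

$$|\mu_0''|\le6\sum_{j\ge1}\nu^j16^{j+1}/H^2\le C\nu/H^2 .$$

Since $h_j\le r_j/4$, the function $\mu_0$ vanishes on $[H/2,H]$. Thus $|\mu_0|+H|\mu_0'|\le C\nu$, which gives (5) with $\kappa\le8$ for small $\nu$.

By (5), $B\bar\rho(0)\le1$, so the selection of participants is well defined. A participant outside the first group has $L_m$ at most the average over the preceding group. Therefore, surely,

$$\sum_{\text{participants}}L_m\le\delta+1/B\le5\phi.\tag{6}$$

**Step 2: displacement.** Symbols without a time argument refer to the start of the burst. Put

$$u(t)=g(t)-g,\qquad Z=\max_{t\le h}\|\theta(t)-\theta\|,\qquad \Xi=\mathcal E+\eta^2\|g\|^2+\phi^2\|G(0)\|^2 .$$

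Let $\mathcal A(t)$ be the set of workers that have uploaded during the burst by time $t$. By (6),

$$\|u(t)\|\le\Big\|\sum_{m\in\mathcal A(t)}e_m\Big\|+5\phi Z .$$

All workers lie in $\mathcal A(t)$ with the same probability, which is at most $2\phi$. The groups are independent, and $\sum_me_m=G(0)-g$. Thus

$$\mathbb E\Big\|\sum_{m\in\mathcal A(t)}e_m\Big\|^2\le4\phi^2\|G(0)-g\|^2+2\phi\mathcal E .$$

Now use $Z\le h\|g\|+\int_0^h\|u\|$ and $5\phi h=5\eta\le1/2$. This gives

$$\mathbb EZ^2\le C\big(h^2\|g\|^2+\eta^2\|G(0)\|^2+h^2\phi\mathcal E\big)\le C\,\Xi/\phi^2.\tag{7}$$

Let $\theta^\Gamma,u^\Gamma$ denote the process in which group $\Gamma$ is silenced. It also obeys (7), because silencing $\Gamma$ changes the mean of the sum above by at most $2\phi\sqrt{B\mathcal E}\le\sqrt{2\phi\mathcal E}$.

**Step 3: mean and variance of $u$.** For $m\in\Gamma$, let

$$d_m=\max_{t\le h}\|\nabla\mathcal L_m(\theta^\Gamma(t))-g_m\|.$$

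This variable is independent of the randomness of $\Gamma$. By (7) and $\delta\le\phi$, we have $\sum_m\mathbb Ed_m^2\le C\Xi$.

Set $d_\Gamma=d_m$ if $m$ is the participant of $\Gamma$, and $d_\Gamma=0$ if there is none. By (6), $\|u-u^\Gamma\|\le d_\Gamma+5\phi\max_t\|\theta(t)-\theta^\Gamma(t)\|$. Hence

$$\max_t\|u(t)-u^\Gamma(t)\|\le2d_\Gamma,\qquad \max_t\|\theta(t)-\theta^\Gamma(t)\|\le2hd_\Gamma.\tag{8}$$

We use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) in the following form. If $u$ is a square-integrable function of independent variables indexed by $\Gamma$, and each square-integrable $u^\Gamma$ does not depend on variable $\Gamma$, then $\operatorname{Var}u\le\sum_\Gamma\mathbb E\|u-u^\Gamma\|^2$. It gives

$$\operatorname{Var}u(t)\le8\phi\sum_m\mathbb Ed_m^2\le C\phi\,\Xi.\tag{9}$$

Let $F(t)=\mathbb E\nabla\mathcal L(\theta(t))$. The last upload of a given worker in $[0,t]$ has sub-probability density

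$$k_t(s)=\rho(s)+\bar\rho(t)qe^{-q(t-s)},$$

whose mass is at most $2\phi$. We claim that

$$\Big\|\mathbb Eu(t)-\int_0^tk_t(s)\big(F(s)-g\big)ds\Big\|\le C\phi\sqrt\Xi.\tag{10}$$

To see this, consider the contribution of a worker $m\in\Gamma$ to $u(t)$. Replace the path by $\theta^\Gamma$, average over the now independent upload time, and restore the original path. By (8), the two replacements cost at most $4\phi hL_m(\mathbb Ed_m+\mathbb Ed_\Gamma)$. Moreover, $\mathbb Ed_\Gamma\le B^{-1}\sum_{m'\in\Gamma}\mathbb Ed_{m'}$. By Cauchy–Schwarz, the total over $m$ is at most $C\phi h\delta\sqrt\Xi$. Since $h\delta\le\eta$, the claim follows.

**Step 4: an energy identity.** Define $\hat F$ from $F$ as $\hat G$ was defined from $G$. Put

$$a(t)=\int_0^t\rho F,\qquad b=\bar\rho\hat F,\qquad \ell(t)=\mathbb E\mathcal L(\theta(t)),\qquad \mathcal R=\tau\phi\sqrt\Xi\big(\sqrt\Xi+\|g\|\big).$$

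By (7), $\phi\|F\|\le C\sqrt\Xi$, and so $\|a\|\le C\sqrt\Xi$. Also $\phi\|g\|\le\sqrt\Xi$. By (10),

$$\|\mathbb Eu-a-b\|\le C\phi\big(\sqrt\Xi+\|g\|\big).\tag{11}$$

By (9) and smoothness, $\operatorname{Var}\nabla\mathcal L(\theta(t))\le Ch^2\phi\Xi$. The covariance of $\nabla\mathcal L(\theta(t))$ with $u(t)$ is therefore $O(\eta\Xi)$. Since $\ell'=-\mathbb E\langle\nabla\mathcal L(\theta(t)),g+u\rangle$, we obtain

$$\langle F,g\rangle=-\ell'-\langle F,a+b\rangle+O\big(\mathcal R/(\tau\phi)\big).\tag{12}$$

Next expand $\frac\tau2\|g+u(h)\|^2$, and apply (9) and (10) at $t=h$:

$$\mathbb E[W^+-W]=\int_0^h\ell'+\tau\int_0^h\rho\langle F,g\rangle-\tau\bar\rho(0)\|g\|^2+\frac\tau2\|a(h)\|^2+O(\mathcal R).$$

Substitute (12), and use $\int_0^h\rho\langle F,a\rangle=\frac12\|a(h)\|^2$ and $\tau\rho=1+\mu$. The result is

$$\mathbb E[W^+-W]=-\int_0^h\mu\,\ell'-\tau\bar\rho(0)\|g\|^2-\tau\int_0^h\rho\bar\rho\,\langle F,\hat F\rangle+O(\mathcal R).\tag{13}$$

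**Step 5: dissipation.** Let $w=\rho\bar\rho$. Then $w'\le qw$ and $w(h)=0$. Since $F=\hat F+\hat F'/q$ and $\hat F(0)=0$, integration by parts gives

$$\tau\int_0^hw\langle F,\hat F\rangle=\tau\int_0^h\Big(w-\frac{w'}{2q}\Big)\|\hat F\|^2\ge\frac{\mathcal D_F}2,\qquad \mathcal D_F:=\tau\int_0^{h/2}w\|\hat F\|^2.\tag{14}$$

Write

$$x(t)=\int_0^tu,\qquad S(t)=\int_0^tG,\qquad X^2=h\int_0^{h/2}\mathbb E\|u\|^2,\qquad \mathcal Y=\tau\phi^2Y_h(0).$$

Then $\theta(t)=\theta-tg-x(t)$. On $[0,h/2]$ we have $\mathbb E\|x\|^2\le X^2$, and hence $\|F-G\|\le X$. On the same interval, (5) gives

$$a=\rho S-\int_0^t\rho'S+O(\phi X),\qquad \|b\|^2\le3hw\|\hat F\|^2 .$$

Together with (9) and (11), these bounds yield $\tau X^2/h^2\le C(\mathcal Y+\tau\phi^2X^2+\mathcal D_F+\mathcal R)$. Since $\phi=\eta/h$, for small $\eta$ this becomes

$$\mathcal X:=\tau X^2/h^2\le C(\mathcal Y+\mathcal D_F+\mathcal R).\tag{15}$$

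Finally, $\|\hat F-\hat G\|\le X$ on $[0,h/2]$, so

$$\mathcal D\le2\mathcal D_F+C\eta^2\mathcal X.\tag{16}$$

**Step 6: the remaining term.** Let $\ell_0(t)=\mathcal L(\theta-tg)$. Integration by parts gives

$$-\int_0^h\mu\,\ell'=\int_0^h\mu\langle g,G\rangle+\int_0^{h/2}\mu'(\ell-\ell_0).$$

On $[0,h/2]$, smoothness gives $|\ell-\ell_0+\langle G,\mathbb Ex\rangle|\le X^2/2$. Because $S(0)=0$ and $\mu'(h/2)=0$, a second integration by parts gives

$$-\int_0^{h/2}\mu'\langle G,\mathbb Ex\rangle=\int_0^{h/2}\big\langle S,\ \mu''\,\mathbb Ex+\mu'\,\mathbb Eu\big\rangle\le2\kappa\sqrt{\mathcal Y\mathcal X}.$$

The last step uses (5) and Cauchy–Schwarz. By (15) and Young's inequality,

$$\int_0^{h/2}\mu'(\ell-\ell_0)\le2\kappa\sqrt{\mathcal Y\mathcal X}+\kappa\eta\mathcal X\le\Big(\frac18+C\eta\Big)\mathcal D_F+C\kappa\mathcal Y+C\mathcal R .$$

Insert this bound and (14) into (13). By (15) and (16),

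$$-\frac{\mathcal D_F}4\le-\frac{\mathcal D}8+C\eta^2(\mathcal Y+\mathcal D_F+\mathcal R).$$

After this substitution, the remaining coefficient of $\mathcal D_F$ is negative for small $\eta$, and we drop that term.

It remains to bound $\mathcal R$. Young's inequality and $\bar\rho(0)\ge\phi/6$ give $C\mathcal R\le\frac\tau2\bar\rho(0)\|g\|^2+C\tau\phi\Xi$. By (4),

$$\tau\phi\,\Xi\le C\tau\phi\big(\mathcal E+\eta^2\|g\|^2\big)+C\eta\mathcal Y .$$

The lemma follows. ∎

## B Proof of Lemma 2

Here $g$, $\mathcal E$ and $G$ refer to the start of the round. We use the relations

$$\tau\phi_0=H,\qquad \tau\phi_0^2=\eta,\qquad \sum_ip_i\tau\phi_i\le2H,\qquad p_i\tau\phi_i^2=\eta\nu^i\quad(i\ge1).$$

**First-order terms.** Waiting for time $t_0$ leaves $g$ unchanged and changes $W$ by $-\int_0^{t_0}\langle g,G\rangle$. Add the first term of Lemma 1 and average over $i$ and $t_0$. By (3), the total is

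$$\int_0^H\Big(p_0\mu_0+\sum_{1\le i<J}p_i\,\varpi_i*\mu_i\Big)\langle g,G\rangle=0 .$$

After the wait, the staleness is at most $2\mathcal E+2\delta^2H^2\|g\|^2\le2\mathcal E+2\eta^2\|g\|^2$.

**Quadratic terms.** For $1\le i\le J$, let $N_i$ be the average of $Y_{h_i}$ over $I_i$. Consider a burst of level $i$ that starts at $t_0$. Let $\hat G$ be its moving average, indexed by time since the start of the round. For $t\ge t_0$,

$$\int_t^{t+s}G=\int_t^{t+s}\hat G+h_{i+1}\big(\hat G(t+s)-\hat G(t)\big).\tag{17}$$

*Levels $i\ge1$.* The formula for $\mu_i$ gives $\rho\bar\rho\ge c\phi_i^2/h_i$ during the first quarter of the burst. By (17) and Minkowski's inequality, for every $s\le h_{i+1}$,

$$\mathcal D\ge\frac{c\,\tau\phi_i^2}{h_i\,h_{i+1}^2}\int_{t_0}^{t_0+h_i/8}\Big\|\int_t^{t+s}G\Big\|^2dt .$$

If $t\in I_{i+1}$ and $t_0\in[t-h_i/8,t]$, then $\varpi_i(t_0)\ge1/(2r_i)$. Averaging over $t_0$ and over $s\in[0,h_{i+1}/2]$ therefore gives $\mathbb E\mathcal D\ge c\tau\phi_i^2N_{i+1}$. Also $\mathbb EY_{h_i}(t_0)\le2N_i$. After weighting by $p_i$, the last two terms of Lemma 1 contribute at most

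$$\eta\nu^i(CN_i-cN_{i+1}).$$

*Level $0$.* Here $\rho\bar\rho\ge c\phi_0^2/H$ on all of $[0,H/2]$. With $N_0=H^{-1}\int_0^{H/2}\|\hat G\|^2$, this gives $\mathcal D\ge c\eta N_0$. By (17), $Y_H(0)\le CN_0$ and $N_1\le CN_0$. Since $\kappa=C\nu$, the last two terms of Lemma 1 contribute at most $-c\eta N_1$ when $\nu$ and $\eta$ are small.

Fix $\nu$ so small that each term $C\eta\nu^iN_i$ is at most half of the negative term from level $i-1$. Summing over the levels gives

$$\mathbb E[W^+-W]\le-cH\|g\|^2+CH\big(\mathcal E+\eta^2\|g\|^2\big)-c\eta\sum_{i=1}^J\nu^{i-1}N_i.\tag{18}$$

**Staleness.** Let $Z$ now be the largest displacement during the whole round. By (4) and the Lipschitz property of $G$, we have $\max_{[0,H]}\|G\|^2\le C(N_1+H^2\|g\|^2)$. Hence (7) gives

$$\mathbb EZ^2\le C\big(H^2\|g\|^2+H^2\mathcal E+N_1\big).$$

A participant ends the round with $\|e_m^+\|\le2L_mZ$. Any other worker has $\|e_m^+\|\le\|e_m\|+L_mZ$. Each worker participates with the same probability $p\ge cH/\tau$. By Young's inequality,

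$$\mathbb E\mathcal E^+\le(1+p/2)(1-p)\,\mathcal E+4(1+2/p)\,\delta^2\,\mathbb EZ^2 .$$

Using $\tau\delta=\eta$ and $H\ge1$, we get

$$\tau\,\mathbb E[\mathcal E^+-\mathcal E]\le-cH\mathcal E+C\eta^2\big(H\|g\|^2+H\mathcal E+N_1\big).\tag{19}$$

Choose $C_\star\ge2$ so that $C_\star$ times the negative term in (19) is at least twice the term $CH\mathcal E$ in (18). For every small enough $\eta$, it follows that

$$\mathbb E[\mathbb V^+-\mathbb V]\le-cH\|g\|^2-c\eta\nu^{J-1}N_J .$$

Since $h_J^2\le H$, averaging (4) over $I_J$ with $h=h_J$ completes the proof. ∎

## C Proof of Theorem 1

If $H\le1$, then $\sqrt\delta\ge\eta$. In this case GD with stepsize $1$, stopped at a uniformly random iteration, meets the bound. Assume now that $H>1$.

During the warm-up put $\sigma(t)=1+t/2$, and let $\mathbb V_\sigma$ be $\mathbb V$ with $\sigma$ in place of $\tau$. An upload by worker $m$ adds $e_m$ to $g$ and resets $e_m$ to zero. Between uploads, $\dot{\mathcal E}\le2\delta\sqrt{\mathcal E}\|g\|$. Since $\sum_me_m=\nabla\mathcal L-g$ and $\sigma\delta\le\eta$, the drift of $\mathbb V_\sigma$ is at most

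$$-\frac34\|g\|^2-\frac{C_\star-1}2\,\mathcal E+2C_\star\eta\sqrt{\mathcal E}\,\|g\| .$$

This is nonpositive for small $\eta$. By Grönwall's inequality, the state is deterministically bounded on bounded time intervals, so we may take expectations.

Initially $\mathbb V_\sigma=\mathcal L(\theta^1)+\frac12\|\nabla\mathcal L(\theta^1)\|^2\le2\Delta$. Thus $\mathbb E\mathbb V\le2\Delta$ after the warm-up. The warm-up uses $2M\log\tau\le M\log M$ uploads in expectation.

Sum Lemma 2 over $K$ rounds and use $\mathbb V\ge0$. By the definition of the output,

$$\mathbb E\|\nabla\mathcal L(\theta^{\rm out})\|^2\le\frac{C\Delta}{\eta\nu^JK}.$$

Take $K=\lceil C\Delta/(\eta\nu^J\epsilon)\rceil$. Since $A_i=64^{2^i-1}$ and $A_{J-1}<\sqrt H\le M$, we have $2^J\le C\log(2M)$. Hence $\nu^{-J}=O(\log^C(2M))$.

The expected number of uploads in one round is at most

$$\sum_{i<J}p_i\cdot2\phi_iM\Big(1+\frac{h_i}{h_{i+1}}\Big)\le130\,M\phi_0\sum_{i<J}\nu^i\le CM\sqrt\delta .$$

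Undoing the normalization $L=1$ replaces $\Delta/\epsilon$ by $L\Delta/\epsilon$. ∎

## D Proof of Lemma 3

The notation of Appendices D–F is independent of that used for the upper bound. Fix nondecreasing $C^\infty$ functions $\Psi,\Phi$ such that:

- $\Psi=0$ on $(-\infty,1]$, $\Psi=1$ on $[2,\infty)$, and $\Psi'\le2$;
- $\Phi=0$ on $(-\infty,-1]$, $\Phi'=1$ on $[0,2]$, $\Phi'=0$ on $[3,\infty)$, and $\Phi'\le1$.

In particular, $0\le\Phi\le4$.

The *force* of an upload by worker $m$ is $-\nabla f_m$ at the upload point. Its *weight* is $1/M$ times the time for which it has been stored. The current point is the weighted sum of all forces so far, and weights never decrease.

With $N=U+1$ and the convention $x_0=2$, define

$$D^0(x)=\sum_{j=1}^N\Psi(x_{j-1})\Phi(x_j).$$

Its Hessian is tridiagonal with bounded entries. Every force on $x_j$ has the form

$$\Psi(x_{j-1})\Phi'(x_j)+b\,\Psi'(x_j)\qquad\text{for some }b\ge0.\tag{20}$$

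We use only (20), so that the argument also applies in Appendix E.

All coordinates are nondecreasing in time. A coordinate $x_j$ can leave zero only after an upload made with $x_{j-1}>1$. Thus the indices $j\ge1$ with $x_j(t)>1$ form an initial segment $\{1,\dots,n(t)\}$.

For $j\le n(t)$, let $s_j$ be the last time at which $x_j\le1$, and put $s_0=0$. Let $u_j$ count the uploads in $[s_{j-1},s_j)$. Only these uploads push $x_j$ before time $s_j$, and each has force at most $1$. Hence

$$1\le u_j(s_j-s_{j-1})/M .$$

In particular $u_j\ge1$, so $n(t)\le U$. Taking square roots, summing, and applying Cauchy–Schwarz gives $n(t)\le\sqrt{Ut/M}$. Therefore

$$n(t)\le\bar n(t).\tag{21}$$

Only the terms with $j\le n(t)+1$ contribute to $D^0$, so $D^0\le4(\bar n(t)+1)$.

Since $n(t)<N$, there is a first index $j$ with $x_j<2$. Call it the *active link*. For this $j$, the quantity (20) is at least $1$, and thus $\|\nabla D^0\|\ge1$. ∎

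## E Proof of Lemma 4

**Construction.** Keep a chain $x\in\mathbb R^N$, and put $K=80(U+1)$. Attach to each link $j$ the variables $w_j=(y_j,z_j)\in\mathbb R\times\mathbb R^M$ and $v_j\in\mathbb R^K$. Define

$$r_j=\|w_j\|,\quad \zeta_j=\frac1{\sqrt M}\sum_mz_{j,m},\quad \beta(r)=\Psi(r-2),\quad \gamma(r)=\Psi(r/12),\quad k_i=2i+28,$$

$$S_j=\Phi(x_j)+\Phi(y_j)+\sum_{i=1}^K\frac{\Phi(k_iv_{j,i})}{k_i^2},\qquad \Lambda_{j,i}=1-\big(1-\Psi(r_j-12-i)\big)\big(1-\Psi(v_{j,i})\big).$$

The function $\Lambda_{j,i}$ acts as a latch. It equals $1$ if $r_j\ge i+14$ or if $v_{j,i}\ge2$. Set

$$D^1=\sum_j\Big[\Psi(x_{j-1})S_j+r_j\big(\beta(r_j)-\gamma(r_j)\big)\Big],$$

$$P^1=\sum_j\Big[\beta(r_j)(r_j-\zeta_j)+\sum_i\Lambda_{j,i}\Big],\qquad R_m=\sum_j\beta(r_j)\big(\zeta_j-\sqrt M\,z_{j,m}\big).$$

Then $\sum_mR_m=0$ and $P^1(0)=0$. Since $\zeta_j\le r_j$, we have $P^1\ge0$. Each summand of $D^1$ lies in $[0,36]$.

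**Smoothness.** Because $\sum_ik_i^{-2}\le1$, the value, gradient and Hessian of $S_j$ are bounded.

No term depends on $r_j$ in the region $r_j\le3$. Outside that region, $r_j$ has bounded gradient and Hessian. Wherever $\beta$ or $\gamma$ varies, $r_j$, $\zeta_j$ and $z_{j,m}$ are bounded.

At any point, at most one $\Lambda_{j,i}$ has nonzero derivatives in $r_j$. The Hessian of $\sum_i\Lambda_{j,i}$ in $v_j$ is diagonal and bounded.

Thus each summand of $D^1$, $P^1$ and $R_m/\sqrt M$ has a bounded Hessian. Summands whose indices have the same parity involve disjoint variables, which proves the smoothness claims.

**Forces.** The losses simplify to

$$f_m=\sum_j\Big[-\Psi(x_{j-1})S_j-\sqrt M\beta(r_j)z_{j,m}+r_j\gamma(r_j)+\sum_i\Lambda_{j,i}\Big].$$

The forces on $x$ have the form (20), so (21) holds. For $j>n(t)+1$, the variables $w_j,v_j$ are still zero and $\Psi(x_{j-1})=0$. Hence $D^1\le36(\bar n(t)+1)$.

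Now let $M\ge196$ and $n_0=\lfloor M/196\rfloor$. Fix $j$ and drop it from the attached variables. Let $\mathbf e_y$ and $\mathbf e_m$ be the unit vectors of the coordinates $y$ and $z_m$. An upload by worker $m$ exerts on $w$ the force

$$\underbrace{\Psi(x_{j-1})\Phi'(y)\,\mathbf e_y+\sqrt M\beta(r)\,\mathbf e_m+\sqrt M\beta'(r)z_m\frac wr}_{\text{main part}}\;-\;\chi\,\frac wr,\tag{22}$$

where

$$\chi=\gamma(r)+r\gamma'(r)+\sum_i\Psi'(r-12-i)\big(1-\Psi(v_i)\big).$$

We have $0\le\chi\le7$, and $\chi=0$ for $r\le12$. The terms containing $w/r$ are read as zero when $r\le3$. The force on $v_i$ is

$$k_i^{-1}\Psi(x_{j-1})\Phi'(k_iv_i)-\big(1-\Psi(r-12-i)\big)\Psi'(v_i).\tag{23}$$

Let $X_j(t)$ be the auxiliary scalar that starts at zero and receives the force $\Psi(x_{j-1})\Phi'(X_j)$ from each upload. It is nondecreasing. Call an upload *late for $j$* if it is made when $X_j>3$. Until the first late upload,

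$$y=X_j,\qquad z=0,\qquad v_i=X_j/k_i .$$

Let $T_j\in[0,\infty]$ be the first time at which more than $n_0$ distinct workers have made late uploads. Put $X_j^*(t)=X_j(\min\{t,T_j\})$.

**Claim 1: $r\ge X_j/2$ up to time $T_j$.**

Let $\omega$ be the weighted sum of the main parts in (22). We show by induction over the uploads before $T_j$ that every main part is entrywise nonnegative.

Suppose this holds for all uploads so far. Then $\omega$ is entrywise nonnegative and nondecreasing. Let $a_m$ be the total weight of the uploads made by worker $m$ at points with $r>12$. Such uploads are late, so the vector $a$ has at most $n_0$ nonzero entries. They also have $\beta=1$, so $\|\omega\|\ge\sqrt M\|a\|$. Consequently

$$\|w-\omega\|\le7\sum_ma_m\le7\sqrt{n_0}\,\|a\|\le\tfrac12\|\omega\|,\qquad\text{so}\qquad \tfrac12\|\omega\|\le r\le\tfrac32\|\omega\|.\tag{24}$$

Consider the next upload. There are two cases.

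- If no earlier upload had $r>12$, then $w=\omega\ge0$. The new main part is nonnegative.
- Otherwise (24) gave $\|\omega\|>8$ at that earlier upload, and this still holds. By (24), $r>4$ now, so $\beta'(r)=0$. The new main part is again nonnegative.

This completes the induction. Uploads that are not late contribute equally to $X_j$ and to the $y$-entry of $\omega$. Late uploads contribute nothing to $X_j$. Thus $\|\omega\|\ge X_j$, and (24) proves the claim.

**Claim 2: $\sum_i\Lambda_{j,i}\ge\min\{K,\ X_j^*(t)/4-15\}$ at every time $t$.**

We first show by induction that $v_i=X_j/k_i$ up to time $T_j$. If $\Psi'(v_i)\ne0$ at an upload, then $X_j>k_i$. Claim 1 then gives $r>i+14$. So the second term of (23) vanishes at every upload before $T_j$, which continues the induction. In particular, all these forces on $v_i$ are nonnegative.

Suppose that $v_i$ reaches $2$ by time $T_j$. All stored forces on it are then nonnegative. So is every force uploaded while $v_i\ge2$, because $\Psi'(v_i)=0$ there. Hence $v_i\ge2$ forever, whoever uploads afterwards.

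It follows that $\Lambda_{j,i}=1$ whenever $X_j^*(t)\ge2k_i=4i+56$. Counting these indices proves the claim.

**Claim 3: $\sum_jX_j^*(t)\ge t/392$.**

As long as $x_j\le2$, each force on $x_j$ is at least the corresponding force on $X_j$. An upload whose active link is $j$ is therefore made with $X_j\le x_j<2$, and it exerts force $1$ on $X_j$.

At a time between uploads, consider the $n_0$ workers whose last uploads are most recent, breaking ties arbitrarily. Take one of them, and let $j$ be the active link of its last upload. Every upload that is late for $j$ came strictly later, so it was made by one of these $n_0$ workers. Thus $T_j$ has not been reached, and the chosen worker contributes $1/M$ to the growth rate of $X_j^*$.

The sum $\sum_jX_j^*$ therefore grows at rate at least $n_0/M\ge1/392$, as claimed.

Only links $j\le n(t)+1$ have $X_j^*>0$. Summing Claim 2 over these links, and using Claim 3 and (21), gives the stated bound on $P^1$. ∎

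## F Proof of Theorem 2

Fix an integer $U\ge M$, and put $B=UM^{-3/4}\ge M^{1/4}$.

**Combining the constructions.** On the product of the two spaces, with $\theta=(x,\xi)$ and $a=M^{3/8}$, define

$$D=D^0(x)+M^{1/4}D^1(\xi/a),\qquad P=M^{1/4}P^1(\xi/a),\qquad \tilde R_m=M^{1/4}R_m(\xi/a).$$

The rescaling multiplies Hessians by $M^{-1/2}$, so all these functions are $C$-smooth.

Consider any run on $(P-D+\tilde R_m)$. Its $x$-part is a run as in Lemma 3. The path $\xi/a$ is a run as in Lemma 4, with time $t/\sqrt M$ in place of $t$. With $s=\sqrt{Ut/M}$, the two lemmas give

$$D\le40\min\big\{s+B,\ M^{1/4}(U+1)\big\},$$

and, for $M\ge196$,

$$P\ge\min\Big\{80M^{1/4}(U+1),\ \frac{s^2}{1568B}-15(s+B)\Big\}.$$

Hence, for a universal constant $C_0$, at every time of every run,

$$2D-P\le\max\Big\{0,\ 95(s+B)-\frac{s^2}{1568B}\Big\}\le C_0B.\tag{25}$$

For $M<196$, the bound $2D-P\le C_0B$ follows directly from $2D\le160MB$.

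**Making the objective bounded below.** Let $Q=P+C_0B$. Fix a $C^\infty$ function $\Theta\ge0$ with $\Theta(z)=1-z$ for $z\le1/2$ and $\Theta(z)=0$ for $z\ge1$. Define

$$f=Q\,\Theta(D/Q),\qquad f_m=f+\tilde R_m .$$

The average of the $f_m$ is $f$, and $f\ge0$. With $z=D/Q$,

$$\nabla^2f=(\Theta-z\Theta')\nabla^2Q+\Theta'\nabla^2D+\frac{\Theta''}Q(\nabla D-z\nabla Q)(\nabla D-z\nabla Q)^\top .$$

This vanishes for $z\ge1$. Since $D$ and $Q$ are nonnegative and $C$-smooth, they satisfy $\|\nabla D\|^2\le CD$ and $\|\nabla Q\|^2\le CQ$. The Hessian is therefore bounded for $z\le1$ as well. So every $f_m$ is $C_1$-smooth, for a universal constant $C_1$.

Wherever $D\le Q/2$, we have $\nabla f=\nabla P-\nabla D$. By (25) and induction over the uploads, each schedule produces the same run on $(f_m)$ as on $(P-D+\tilde R_m)$. Lemma 3 then gives $\|\nabla f\|\ge1$ throughout every run. Moreover,

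$$f(0)-\inf f\le Q(0)=C_0B .$$

**Rescaling.** Put $b=2C_1\epsilon/L$ and $\sigma^2=C_1b/L$. Take $\theta^1=0$ and

$$\mathcal L_m(\theta)=\frac bM f_m(\theta/\sigma).$$

Each $\mathcal L_m$ is $(L/M)$-smooth. Under any schedule with at most $U$ uploads, $\theta/\sigma$ is a run on $(f_m)$ with rescaled stepsizes. Every iterate therefore satisfies

$$\|\nabla\mathcal L\|^2\ge b^2/\sigma^2=2\epsilon .$$

The initial gap is at most $bC_0UM^{-3/4}$. This is at most $\Delta$ for

$$U=\Big\lfloor\frac{M^{3/4}L\Delta}{2C_0C_1\,\epsilon}\Big\rfloor .$$

If this value is less than $M$, no schedule has so few uploads and there is nothing to prove. The theorem follows with $c=1/(2C_0C_1)$. ∎
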